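# Maximizing Robustness in Fully Packed Grid Storage Is Hard to Approximate, Already with Four Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper establishes a computational limit on robust planning for grid-based storage. Labeled loads arrive in a known order and fill an $r\times c$ grid that is open on one side. During retrieval, two loads may leave out of order if their planned positions differ by at most $k$. Geft, Zhang, Yu, and Bekris (2026) gave a heuristic for finding an arrangement that withstands these perturbations without relocations, and asked whether the existence of one can be decided in polynomial time. We prove that the problem is NP-complete and that, unless P = NP, the largest tolerable perturbation $k^*$ has no polynomial-time approximation scheme. Specifically, for every rational $\rho\in(3/4,1]$ there is an $\varepsilon>0$ for which distinguishing $k^*\ge\rho c-2$ from $k^*<(\rho-\varepsilon)c$ is NP-hard. The results hold for every fixed $r\ge4$ and for square grids.

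## 1 Introduction

Cross-docks and last-mile hubs often receive an entire shipment before any of it leaves. Storing the shipment without aisles saves floor space, but one load may then block another. Clearing a blocked load requires *relocations*, which a good initial arrangement can avoid.

In a fully packed grid, three columns suffice to avoid relocations when the arrival and departure orders are known (Geft, Bekris, and Yu 2025). When departures are subject to *$k$-bounded perturbations*, Geft et al. (2026) show that $3k+3$ columns suffice and that some arrival orders require $2k+3$.

These bounds concern the worst arrival order, and a particular shipment may tolerate a much larger $k$. Geft et al. therefore suggest maximizing $k$ for the instance at hand. Their solver for this task may fail even when a solution exists, and they leave open whether an exact polynomial-time test is possible. This paper asks: *how close to the best possible robustness can an efficient solver get?*

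**Contribution.** Let $k^*$ be the largest perturbation that an instance tolerates without relocations. We prove the following at full capacity, for every fixed number of rows $r\ge4$ and for square grids.

**Exact solvers.** Deciding whether $k^*\ge k$ is NP-complete. Unless P = NP, this answers the open question in the negative.

**Approximate solvers.** For every rational $\rho\in(3/4,1]$, it is NP-hard to distinguish $k^*\ge\rho c-2$ from $k^*<(\rho-\varepsilon)c$, where $\varepsilon>0$ depends only on $\rho$. Unless P = NP, every polynomial-time solver thus falls short of $k^*$ by a fixed fraction of the width on some instances.

The loss has the largest possible order of magnitude. Indeed $k^*+1\le c$, and the construction of Geft et al. achieves $k+1=c/3$ when $3$ divides $c$. Our constant $\varepsilon$ is very small, and we do not optimize it.

The reduction uses rows 2 and 4. The arrival order forces each of them to split a prescribed word into a few subsequences. The departure order forces the two rows to spell nearly the same thing. Finding compatible splits turns out to be hard, even approximately.

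## 2 Related Work

Zhang et al. (2026) execute robust arrangements with multiple robots, taking the arrangement as input. We know of no published hardness result for finding one. Hardness is known for stacks, including block relocation (Caserta, Schwarze, and Voß 2012) and stack rearrangement (Geft 2026). Those models do not allow a load to leave sideways, which is what makes grids easy when $k=0$.

Our intermediate problem on words is related to partitioning a permutation into monotone subsequences (Wagner 1984) and to unshuffling a square (Buss and Soltys 2014), both NP-hard. We need a constant number of subsequences together with a constant gap. The hashing step that shrinks the alphabet follows the idea of synchronization strings (Haeupler and Shahrasbi 2017).

The gap comes from the PCP theorem, in a version whose constraints respect a linear order (Lemma 3). This version is a tool, and we claim no novelty for it. For completeness, Section 6 derives it from three published theorems. The derivation uses low-degree encodings and proof composition (Arora and Safra 1998; Arora et al. 1998), expander replacement (Papadimitriou and Yannakakis 1991), and monotone expanders (Dvir and Wigderson 2010; Bourgain and Yehudayoff 2013).

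## 3 Problem Definition

The storage area has $r\ge2$ rows and $c\ge3$ columns, and is open along row 1, the bottom row. An *arrangement* assigns the $n=rc$ loads to distinct cells. Loads move horizontally and vertically through empty cells. They arrive in the order $A$, whose reverse is denoted $A^R$, and their planned departure order is $(1,\dots,n)$. A *$k$-bounded perturbation* is a departure order in which every inverted pair of loads differs by at most $k$.

An arrangement is *$k$-valid* if it permits storage in the order $A$, and retrieval in every $k$-bounded perturbation, without relocations. We use the following characterization.

**Proposition 1 (Geft et al. 2026).** *An arrangement is $k$-valid if and only if every load $x$ outside row 1 has*

- *a $D$-support: an adjacent load $y\le x-k-1$; and*
- *an $A$-support: an adjacent load that precedes $x$ in $A^R$.*

**Problem 1 (Maximum robustness).** Given $r$, $c$, and $A$, find the largest $k$, denoted $k^*$, for which a $k$-valid arrangement exists.

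A $k$-valid arrangement is also valid for smaller $k$. Loads $1,\dots,k+1$ must lie in row 1, so $k^*\le c-1$. Intervals of loads, such as $(a,b]$, consist of integers.

## 4 Hardness of Maximizing Robustness

**Theorem 1.** *For every rational $\rho\in(3/4,1]$ there is an $\varepsilon>0$ such that it is NP-hard to distinguish instances with $k^*\ge\rho c-2$ from instances with $k^*<(\rho-\varepsilon)c$. This holds for every fixed $r\ge4$, and for $r=c$.*

**Corollary 1.** *For these grids, deciding whether a $k$-valid arrangement exists, with $k$ part of the input, is NP-complete. Unless P = NP, Problem 1 has no polynomial-time approximation scheme.*

Membership in NP follows from Proposition 1, and the rest of the corollary follows from the theorem.

### 4.1 Preliminary analysis

Two words $U,V$ of length $M$ are *balanced* if every letter has the same number of copies in both, and this number is at most three.

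A *pair* $(i,j)$ consists of a position in $U$ and a position in $V$. It is *exact* if $U_i=V_j$. A *matching* is a set of pairs that uses no position twice. A matching is *rising* if $j$ increases with $i$, and *falling* if $j$ decreases with $i$. A matching is *tight* if it has $M$ pairs, each joining the $a$-th copy of a letter in $U$ to its $b$-th copy in $V$ for some $a,b$ with $|a-b|\le1$.

We reduce from the following problem, whose hardness is proved in Section 5.

**Lemma 1 (Hard words).** *There are an even integer $q$ and a constant $\delta\in(0,1)$ for which it is NP-hard to distinguish the following cases for balanced words of length $M$.*

- *YES: some tight matching is a union of $q$ rising matchings.*
- *NO: every matching of exact pairs that is a union of $q$ rising matchings has at most $(1-\delta)M$ pairs.*

*This holds even if $M$ exceeds any given constant and every falling matching has at most $5q$ exact pairs.*

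When $k$ may drop by $\varepsilon c$, the departure order can distinguish only a constant number of letter classes. We therefore hash the letters. Given a map $h$ on letters, a pair $(i,j)$ is a *collision* if $U_i\ne V_j$ and $h(U_i)=h(V_j)$.

**Lemma 2 (Hashing).** *For every $\eta>0$ there is an $N$ with the following property. Given balanced words of sufficiently large length $M$, one can compute in polynomial time a map $h$ from letters to $\{1,\dots,N\}$ such that every rising or falling matching has at most $\eta M$ collisions.*

*Proof.* Let $\ell=\lceil\log_2M\rceil$ and $w=\lceil4\ell/\eta\rceil$. A *candidate* is a rising or falling matching of $\ell$ non-exact pairs that lies within $w$ consecutive positions of each word. There are at most $2M^24^w\le M^C$ candidates, for an integer $C$ depending only on $\eta$.

Suppose that a rising or falling matching has more than $\eta M$ collisions. Form at least $\eta M/(2\ell)$ disjoint groups of $\ell$ consecutive collisions. The groups span disjoint intervals in each word, of total length at most $2M$. Hence some group is a candidate. It therefore suffices to ensure that no candidate consists entirely of collisions.

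A letter belongs to at most six pairs of a candidate. We can thus greedily select at least $\ell/11$ of its pairs, no two of which share a letter. For a uniformly random $h$, all selected pairs collide with probability at most $N^{-\ell/11}$. With $N=2^{11(C+1)}$, the expected number of candidates for which this happens is below 1.

Fix $h$ one letter at a time without increasing this expectation. This takes polynomial time, since each conditional probability is a product over the selected pairs. ∎

Next, fix a $k$-valid arrangement and put $K=k+1$. Call the loads in $((i-1)K,iK]$ *band $i$*.

**Observation 1.** *A load $x$ of band $i$ lies in one of rows $1,\dots,i$. If it lies in row $i\ge2$, then:*

1. *the load below it is at most $x-K$ and belongs to band $i-1$;*
2. *its horizontal neighbors belong to bands $i$ or higher, and the load above it belongs to band $i+1$ or higher.*

*Proof.* Band 1 lies in row 1. By induction, a $D$-support of $x$ lies in row $i-1$ or lower, so $x$ lies in row $i$ or lower. If $x$ is in row $i$, this support must be directly below it. The remaining assertions follow by applying the first assertion to the neighbors of $x$. ∎

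### 4.2 Constructing the storage instance

Take $U,V$ from Lemma 1, and apply Lemma 2 with $\eta=\delta/(8q)$.

**Dimensions.** Fix an integer $\Lambda$ such that $\rho\Lambda$ is an integer and $(4\rho-3)\Lambda\ge2$. Set
$$p=q/2,\qquad m=p+M,\qquad c=\Lambda m,\qquad L=\rho c,\qquad f=c-L.$$
Then
$$4L-3c\ge2m,\qquad\text{and either } f=0 \text{ or } f\ge m. \tag{1}$$
The number of rows can be any $r\ge4$.

**Slots.** Call $p+1,\dots,m$ *slots*. Process the letters in nondecreasing order of $h$, giving each as many consecutive slots as it has copies in $U$. In either word, the $a$-th copy of a letter receives that letter's $a$-th slot. The slots with a given hash value form an interval.

A position of $U$ with slot $j$ is represented by load $L+j$. A position of $V$ with slot $j$ is represented by load $3L+j$.

**Arrival order.** The sequence $A^R$ lists six groups in turn:

1. $S_1=(0,p]$, in increasing order;
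2. $E_2=(L,L+m]$, starting with $L+1,\dots,L+p$ and continuing in the order of $U$;
3. $F=(3L+m,3c+m]$, in increasing order;
4. $S_3=(2L,2L+p]$, in increasing order;
5. $E_4=(3L,3L+m]$, starting with $3L+1,\dots,3L+p$ and continuing in the order of $V$;
6. all other loads, in increasing order.

**Example.** Take $\rho=1$, $q=2$, $U=xyxz$, $V=yxzx$, and $c=10$. Give slots $2,3$ to $x$, slot $4$ to $y$, and slot $5$ to $z$. Then
$$A^R=(1,11,12,14,13,15,21,31,34,32,35,33,2,3,\dots).$$
Both words split into the subsequences $x$ and $yxz$. Laying these out on the two sides of the column of load 1 gives an $8$-valid arrangement:

```
33 31 34 32 35 36 37 38 39 40
22 21 24 23 25 26 27 28 29 30
12 11 14 13 15 16 17 18 19 20
 2  1  4  3  5  6  7  8  9 10    (open side)
```

### 4.3 Correctness

**Proposition 2.** *In the YES case, an $(L-2)$-valid arrangement exists.*

*Proof.* **Construction.** Fill the first four rows using the following columns.

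| Kind | One column for each | Loads, bottom to top |
|---|---|---|
| Root | $1\le j\le p$ | $j,\ L+j,\ 2L+j,\ 3L+j$ |
| Pair | pair of the tight matching, with slots $j,j'$ | $j,\ L+j,\ 2L+j,\ 3L+j'$ |
| Plain | $m<j\le L$ | $j,\ L+j,\ 2L+j,\ 3c+j$ |
| Filler | $1\le j\le f$, with $t=3L+m+3j$ | $t-2,\ t-1,\ t,\ 3c+L+j$ |

These $c$ columns use each load of $(0,4c]$ once.

Partition the tight matching into $2p$ rising matchings, and assign two to each root. Put their pair columns immediately to the left and right of that root, in rising order away from it. Put filler column $j$ next to plain column $m+j$, which exists because (1) gives $m+f\le L$. Concatenate these groups and the remaining plain columns in any order.

In each row $i\ge5$, put load $(i-1)c+j$ in the column that holds the $j$-th smallest load of row 4.

**Departures.** We need supports that are smaller by at least $L-1$. In the first four rows of root, pair, and plain columns, the load below serves, since $|j-j'|\le1$.

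In a filler column, rows 2 and 3 are supported by the neighboring plain column. Row 4 is supported from below, because
$$3c+L+j-t\ \ge\ 3c-2L-m-2f\ =\ c-m\ \ge\ L.$$
The last step uses $f\ge m$, which holds whenever fillers exist.

The $j$-th smallest load of row 4 is at most $3c+j$, so all higher rows are supported from below.

**Arrivals.** In a pair column, rows 2 and 4 are supported by the adjacent column toward the root, because the matching is rising. Every other load outside row 1 appears in $A^R$ after the load below it. ∎

**Proposition 3.** *Let $s=\lfloor\delta M/(20N)\rfloor$. In the NO case, for sufficiently large $M$, no arrangement is $(L-s-1)$-valid.*

*Proof.* Suppose that one is, and put $K=L-s$. Since $4s\le m$, (1) gives $3c+m\le4K$. It follows that $S_1$, $E_2$, and $S_3$ lie in bands 1, 2, and 3, respectively, and that $F\cup E_4$ lies in band 4.

**Row 4 avoids $F$.** Otherwise, let $x$ be the first load of $F$ in $A^R$ that lies in row 4. By Observation 1, its $A$-support is either of band 3, or of band at least 5, or a band-4 load in row 4. No such load precedes $x$ in $A^R$. (This step adapts the $2k+3$ lower bound of Geft et al. to a higher row.)

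**Rows 2 and 4 have few monotone blocks.** Consider a load of $E_2$ in row 2. By Observation 1, its $A$-support is a horizontal neighbor in $E_2$ or a load of $S_1$ directly below it. The latter applies to at most $p$ loads.

List the $A^R$-ranks of the $E_2$-loads in row 2 from left to right. This sequence has at most $p$ local minima, counting endpoints. It is therefore a concatenation of $2p$ possibly empty blocks that are alternately decreasing and increasing, starting with a decreasing block. The same holds for the $E_4$-loads in row 4, using $S_3$ and the fact that row 4 avoids $F$.

**Rows 2 and 4 nearly agree.** For $t\ge0$, let $X_t$ be the set of columns whose row-2 load is at most $L+t$. Let $Y_t$ be the set whose row-4 load is at most $3L+t$. Since row 2 contains no load of band 1,
$$|X_t|\le t+s. \tag{2}$$

All loads up to $3c+m$ lie in the first four rows, so at least $m$ of them lie in row 4. None of these is in $F$, so $|Y_m|\ge m$. Decreasing $t$ by one removes at most one column from $Y_t$. Together with two applications of Observation 1, this gives
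$$|Y_t|\ge t\quad\text{and}\quad Y_t\subseteq X_{t+2s}\qquad(0\le t\le m). \tag{3}$$

Let $(a,b]$ be the slots of one hash value, with $b-a>5s$. By (2) and (3), the set $Y_{b-2s}\setminus X_{a+2s}$ has at least $b-a-5s$ columns. Each belongs to both $X_b\setminus X_a$ and $Y_b\setminus Y_a$. Its loads in rows 2 and 4 therefore represent positions of $U$ and $V$ with this hash value.

Summing over hash values gives a matching $\mathcal M$ of at least $M-5Ns$ pairs, each of which is exact or a collision.

**Extracting $q$ rising matchings.** For a column of $\mathcal M$, let $i,j\in\{1,\dots,2p\}$ be the indices of its blocks in rows 2 and 4. Both indices are nondecreasing from left to right, so columns with equal $i+j$ have equal $(i,j)$. Each of the $q$ even values of $i+j$ gives a rising matching, as the two blocks run in the same direction. Each of the $q-1$ odd values gives a falling matching.

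Discard all collisions, of which there are at most $2q\eta M$. Also discard the at most $5q^2$ exact pairs in the falling matchings. What remains is a union of $q$ rising matchings of exact pairs. For large $M$, its size is at least
$$M-5Ns-2q\eta M-5q^2\ \ge\ (1-3\delta/4)M,$$
contradicting the NO case. ∎

*Proof of Theorem 1.* The construction takes polynomial time for fixed $r$ and for $r=c$. In the YES case, $k^*\ge\rho c-2$. In the NO case, $k^*<L-\delta M/(20N)$. Since $c\le2\Lambda M$, we may take $\varepsilon=\delta/(40N\Lambda)$. ∎

## 5 Constructing Hard Words

We consider formulas with three literal *occurrences* per clause, allowing repetitions, in which every variable occurs.

**Definition 1.** A *$d$-ordered formula* comes with linear orders on its variables and clauses, and a coloring of its occurrences with $d$ colors. Any two occurrences of one color must have distinct variables and distinct clauses, and the one with the earlier variable must have the earlier clause.

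In particular, each variable occurs at most $d$ times. The next lemma is proved in Section 6.

**Lemma 3.** *There are constants $d$ and $\gamma>0$ for which it is NP-hard to distinguish satisfiable $d$-ordered formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.*

*Proof of Lemma 1.* Take such a formula with $\mu$ clauses. Concatenating disjoint copies makes $\mu$ as large as desired. Set $q=2d+2$.

**Construction.** Every occurrence is a letter and keeps its color. All other letters are called *markers*. We create the following gadgets $g$, each with two short words $G_g$ and $G'_g$. Here $P_x$ and $N_x$ list the positive and negative occurrences of $x$ in a fixed order, and the $\tau$'s are uncolored markers.

| Gadget $g$ | $G_g$ | $G'_g$ |
|---|---|---|
| Variable $x$ | $P_x\,\tau_x\,N_x$ | $N_x\,\tau_x\,P_x$ |
| Guard $\hat x$ of $x$ | $\tau'_x\,\tau''_x$ | $\tau''_x\,\tau'_x$ |
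| Clause $C$ with occurrences $e_1,e_2,e_3$ | $e_1e_2e_3$ | $e_3e_2e_1$ |

Each gadget also has markers $\alpha_{g,j}$ and $\beta_{g,j}$ of every color $j$. Write $\alpha_g=\alpha_{g,d}\cdots\alpha_{g,1}$ and $\beta_g=\beta_{g,d}\cdots\beta_{g,1}$. Concatenating in variable order and in clause order, define
$$U_1=\prod_x\alpha_xG_x\,\alpha_{\hat x}G_{\hat x},\qquad U_3=\prod_CG_C\,\alpha_C,$$
$$V_1=\prod_x\beta_xG'_x\,\beta_{\hat x}G'_{\hat x},\qquad V_3=\prod_CG'_C\,\beta_C.$$

The color-$j$ subsequences of $U_1$ and $U_3$ share exactly the occurrences of color $j$, which have the same order in both. Merge them into a word $V_{2,j}$ that contains both as subsequences and uses each of their letters once. Obtain $U_{2,j}$ from $V_1$ and $V_3$ in the same way. Put
$$U_2=U_{2,1}\cdots U_{2,d},\quad V_2=V_{2,1}\cdots V_{2,d},\quad U=U_1U_2U_3,\quad V=V_1V_2V_3.$$

Every occurrence appears once in each of the six parts, and every marker appears once in each word. The words are thus balanced, and $\mu\le M\le32d\mu$. A pair has *type* $ab$ if it joins $U_a$ to $V_b$.

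**Falling matchings.** The exact pairs of one color and one type form a rising matching. For types $12,32,21,23$, this follows from the merging. For the other types, the only colored letters involved are occurrences, and those of one color have the same order in all six parts. The uncolored exact pairs form two rising matchings. A falling matching therefore has at most $9d+2\le5q$ exact pairs.

**Satisfiable formulas.** Fix a satisfying assignment and match every marker. Match each true occurrence using types $11,23,32$, and each false occurrence using types $12,21,33$. This matching is tight.

For each color, the pairs of types $12$ and $23$ together form a rising matching, as do those of types $21$ and $32$. This accounts for $2d$ matchings.

Every remaining pair joins some $G_g$ to $G'_g$, and within each gadget these pairs split into two rising matchings. For a variable, one is $\tau_x$ and the other is $P_x$ or $N_x$. A guard has two pairs, and a satisfied clause has at most two. The gadgets have the same order in both words, so two further rising matchings cover them all.

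**Unsatisfiable formulas.** Let $\mathcal M$ be a matching of $M-z$ exact pairs that is a union of $q$ rising matchings. It contains no falling matching of size $q+1=2d+3$.

Call a letter *broken* if one of its copies is unmatched. There are at most $z$ broken letters. Call a clause *intact* if none of the following is broken: its occurrences, its markers, and the markers of its variables and their guards. All but at most $dz$ clauses are intact.

For a variable or guard $g$, the words $U$ and $V$ respectively contain the subsequences
$$\alpha_{g,d}\cdots\alpha_{g,1}\;G_g\;\beta_{g,1}\cdots\beta_{g,d}\quad\text{and}\quad\beta_{g,d}\cdots\beta_{g,1}\;G'_g\;\alpha_{g,1}\cdots\alpha_{g,d}.$$
For a clause $g$, they contain
$$\beta_{g,1}\cdots\beta_{g,d}\;G_g\;\alpha_{g,d}\cdots\alpha_{g,1}\quad\text{and}\quad\alpha_{g,1}\cdots\alpha_{g,d}\;G'_g\;\beta_{g,d}\cdots\beta_{g,1}.$$
In both cases, the $2d$ colored marker pairs extend any falling matching between $G_g$ and $G'_g$. For an intact clause $C$ and each of its variables $x$, this restricts $\mathcal M$ as follows.

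1. Some occurrence in $C$ has no pair of type $33$, since three such pairs would be falling.
2. A positive and a negative occurrence of $x$ cannot both have pairs of type $11$, since together with $\tau_x$ they would give three falling pairs.
3. No occurrence of $x$ has a pair of type $13$ or $31$. Indeed, the markers of $\hat x$ give a falling matching of size $q$. A pair of type $13$ would precede all of it in $U$ and follow all of it in $V$. Type $31$ is symmetric.

Set a variable to true exactly when one of its positive occurrences has a pair of type $11$. In an intact clause, take the occurrence $e$ given by (1). Its three pairs form a permutation of $\{1,2,3\}$ that avoids $33$, $13$, and $31$, so their types are $11,23,32$. If $e$ is positive, it is true by definition. If it is negative, it is true by (2).

Every intact clause is thus satisfied, so $dz\ge\gamma\mu$. The lemma follows with $\delta=\gamma/(32d^2)$. ∎

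## 6 Ordering a Formula

This section proves Lemma 3, with notation independent of the earlier sections. A *constraint graph* has a predicate on the two endpoint labels of each edge. Distances between words are relative Hamming distances.

### 6.1 Tools

**PCP theorem** (Arora et al. 1998; see Dinur 2007 for this form). For constraint graphs of bounded degree, without isolated vertices and over a fixed alphabet, it is NP-hard to distinguish satisfiable graphs from those in which every labeling violates a fixed positive fraction of the edges.

**Assignment testers** (Dinur 2007). A Boolean circuit accepting a nonempty set $\mathcal C$ can be converted in polynomial time into a constraint graph over a fixed alphabet, whose vertices include the input bits. Every input in $\mathcal C$ extends to a satisfying labeling. Every extension of an input at distance $\theta$ from $\mathcal C$ violates an $\Omega(\theta)$ fraction of the edges.

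**Monotone expanders** (Bourgain and Yehudayoff 2013). For every $B$, one can construct in time polynomial in $B$ a constant number of strictly increasing partial maps $\psi$ on $\{1,\dots,B\}$ with the following property. Every set $S$ of at most $B/2$ elements is left by $\Omega(|S|)$ edges $\{v,\psi(v)\}$. For bounded $B$, a path suffices.

Applying expansion to every label class except the largest gives:

> (E) If a labeling of such an expander disagrees across $t$ edges, then all but $O(t)$ vertices carry the most frequent label.

**Definition 2.** A *system* consists of a set $\Omega$ of points, an alphabet $\Sigma$, a list of moves, and a test at each point.

- The set $\Omega$ is a product of finite linearly ordered sets, ordered lexicographically.
- A *move* on a coordinate is a partial map $(y,v,z)\mapsto(y,\phi_y(v),z)$. Here $y$ and $z$ collect the earlier and later coordinates, and each $\phi_y$ is a partial injection.
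- A test is a predicate on the labels of its point and of that point's images under the moves.

A move is *increasing* if every $\phi_y$ is increasing, in which case it is strictly increasing on $\Omega$. We require all other moves to act on a single coordinate, called the *unsorted* coordinate.

An increasing move stays increasing when new coordinates are inserted and left unchanged. This allows us to shrink the unsorted coordinate in stages.

### 6.2 Shrinking the unsorted coordinate

**Lemma 4.** *Consider a system with unsorted coordinate $I$, and positive integers $b,\Delta$ with $\binom{b+\Delta-1}{\Delta}\ge|I|$. In time polynomial in $|\Omega|$ and $(2b\Delta)^b$, one can construct a system whose unsorted coordinate has size $(2\Delta)^{O(1)}$, such that:*

1. *if the old system is satisfiable, so is the new one;*
2. *if a new labeling fails a $\theta$ fraction of the tests, some old labeling fails an $O(\theta)$ fraction.*

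*The new alphabet size, the new number of moves, and all hidden constants are bounded in terms of the old alphabet size and number of moves.*

*Proof.* We encode the labels along $I$ in a table from which any one label can be read by translations, which are increasing.

**A code.** Let $\pi$ be the least prime above $\max(|\Sigma|,2\Delta)$, and regard $\Sigma$ as a subset of $\mathbb F_\pi$. The Hadamard code $\mathrm{Had}$ encodes field elements by $\ell<2\pi$ bits, with distance $1/2$. Put $J_0=\mathbb F_\pi\times\{1,\dots,\ell\}$ and $\Gamma=\Sigma\times\{0,1\}$. Let $\mathcal C\subseteq\Gamma^{J_0}$ consist of the words
$$(\lambda,\mu)\mapsto\bigl(\sigma,\ \mathrm{Had}(P(\lambda))_\mu\bigr),$$
where $P$ is a polynomial of degree at most $\Delta$ whose coefficient of $\lambda^\Delta$ is $\sigma\in\Sigma$. Codewords with different $\sigma$ differ in at least a quarter of their second components.

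Assign distinct vectors $u_v\in\mathbb Z_{\ge0}^b$ of coordinate sum $\Delta$ to the elements $v\in I$. For $x\in\Sigma^I$, define over $\mathbb F_\pi$
$$H_x(a)=\sum_{v\in I}x_v\prod_{g=1}^{b}\ \prod_{t=0}^{u_{v,g}-1}\frac{a_g-t(a_1+\dots+a_b)/\Delta}{u_{v,g}-t}.$$
At $a=u_{v'}$, the product for $v$ equals $\prod_g\binom{u_{v',g}}{u_{v,g}}$, which is 1 if $v=v'$ and 0 otherwise. Hence $H_x(u_v)=x_v$. Since $H_x$ is homogeneous of degree $\Delta$,
$$\text{the coefficient of }\lambda^\Delta\text{ in }H_x(a+\lambda u_v)\text{ is }x_v,\text{ for every }a. \tag{4}$$

**A checker for the code.** Write symbols of $\Gamma$ as bit strings of fixed length. Membership in $\mathcal C$ is decidable in polynomial time by interpolation. Let $R$ be the edge set of an assignment tester for $\mathcal C$, and put $J=J_0\times R$. Then $|J|=(2\Delta)^{O(1)}$. We regard codewords as words on $J$ by repetition along $R$.

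The *checker* is the following system on $J$. Point $(j_0,e)$ holds a symbol of $\Gamma$, serving as a copy of the input bits at $j_0$. It also holds copies of the two endpoint labels of $e$, and tests $e$ on them. All copies of each tester vertex are joined by an expander, across whose edges equality is tested. The resulting graph on $J$ has bounded degree, so its edges split into boundedly many matchings, which serve as moves.

Every codeword extends to a labeling that passes all checker tests. Conversely, suppose that a $\theta$ fraction fail. By (E), all but $O(\theta|J|)$ copies agree with the most frequent value for their tester vertex. These values violate an $O(\theta)$ fraction of $R$, so their input part is $O(\theta)$-close to $\mathcal C$. The word of $\Gamma$-symbols on $J$ is therefore $O(\theta)$-close to a codeword.

**The new system.** Write $\Omega=Y\times I\times Z$. Let $\phi_1,\phi_2,\dots$ be the old non-increasing moves, and let $\phi_0$ be the identity. We suppress their dependence on $y$. Define the lexicographically ordered boxes
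$$Q=\{0,\dots,\pi(b+1)-1\}^b,\qquad Q_0=\{0,\dots,\pi b-1\}^b,$$
and note that $|Q_0|\ge|Q|/3$. For $j=(\lambda,\mu,e)\in J$, let $s(v,j)\in\{0,\dots,\pi-1\}^b$ be $\lambda u_v$ reduced modulo $\pi$.

The new point set is $Y\times I\times J\times Q\times Z$. A label consists of a table bit $T$ and, for each $i$, a *claim* $\sigma_i\in\Sigma$, a bit $w_i$, and the remaining components of a checker label. The test at $(y,v,j,a,z)$ requires all of the following.

- **(a)** The old test at $(y,v,z)$ accepts the claimed labels. For $\phi_i$, it uses $\sigma_i$. For an old increasing move, it uses $\sigma_0$ at the image of the new point under that move.
- **(b)** The claims agree across monotone expander edges on coordinate $J$ and on coordinate $Q$. The bit $T$ agrees across monotone expander edges on coordinate $I$.
- **(c)** If $a\in Q_0$, then for each $i$ with $\phi_i(v)$ defined,
$$w_i=T\bigl(y,v,j,\,a+s(\phi_i(v),j),\,z\bigr),$$
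and the checker test at $j$ passes for the word $(\sigma_i,w_i)$ along coordinate $J$.

The translations in (c) depend only on coordinates before $Q$, so they are increasing moves. Only the checker's moves may fail to be increasing, and they act on $J$. The size and time bounds follow.

**Completeness.** Given a satisfying old labeling, make all claims truthful. For fixed $y,z$, let $x$ be the old labeling along $I$, and set $T(y,v,(\lambda,\mu,e),a,z)=\mathrm{Had}(H_x(a))_\mu$. Define $w_i$ by (c) wherever (c) applies. By (4), every checked word is a codeword, so all tests can be passed.

**Soundness.** Suppose that a $\theta$ fraction of the new tests fail. By (b) and (E), resampling $j$ or $a$ at a random point changes $\sigma_i$ with probability $O(\theta)$. The same then holds for resampling both. Thus, outside an $O(\theta)$ fraction of the points, $\sigma_i$ equals a function $\bar\sigma_i(y,v,z)$. Likewise, $T$ equals a function $\bar T(y,j,a,z)$ outside an $O(\theta)$ fraction.

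For $\omega=(y,v,z)$ and $a\in Q_0$, let $D_i(\omega,a)$ be the distance from the code of the word
$$j\mapsto\Bigl(\bar\sigma_i(\omega),\ \bar T\bigl(y,j,a+s(\phi_i(v),j),z\bigr)\Bigr). \tag{5}$$
Set $D_i=0$ where $\phi_i$ is undefined. Translations are injective and $|Q_0|\ge|Q|/3$, so on average (5) is $O(\theta)$-close to the word checked in (c). By the checker's guarantee, the average of $D_i$ is $O(\theta)$.

Call $\omega$ *inconsistent* if $\bar\sigma_i(\omega)\ne\bar\sigma_0(\phi_i\omega)$ for some $i$. In that case, the words (5) for $(i,\omega)$ and $(0,\phi_i\omega)$ have identical second components and different constant first components. Hence
$$D_i(\omega,a)+D_0(\phi_i\omega,a)\ge1/4\qquad\text{for every }a\in Q_0.$$
As each $\phi_i$ is injective, only an $O(\theta)$ fraction of the old points are inconsistent.

Label the old system by $\bar\sigma_0$. Suppose that its test fails at a consistent point $\omega$. Then every new point over $\omega$ either fails (a) or reads a claim $\sigma_i$ that differs from $\bar\sigma_i$. Each new point is read by boundedly many tests, so this happens for only an $O(\theta)$ fraction of the points $\omega$. ∎

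*Proof of Lemma 3.* View a constraint graph on $n$ vertices from the PCP theorem as a system with one coordinate. Its moves are the matchings of a proper edge coloring, and each vertex tests its incident edges.

If the unsorted coordinate has size at most $B$, where $B\ge4$, apply Lemma 4 with
$$b=1+\lceil\log_2B/\log_2\log_2B\rceil,\qquad\Delta=(b-1)\lceil\log_2B\rceil.$$
Here $\binom{b+\Delta-1}{\Delta}\ge(\Delta/(b-1))^{b-1}\ge B$ and $(2b\Delta)^b=B^{O(1)}$. Two such applications take polynomial time and leave an unsorted coordinate of size $B'\le(\log\log n)^{O(1)}$.

Apply the lemma once more with $\Delta=1$ and $b=B'$. This also takes polynomial time, since $(2B')^{B'}=n^{o(1)}$. The unsorted coordinate now has constant size. Split each move on it according to the value of that coordinate, which makes every move increasing. After these three applications, the alphabet size, the number of moves, and the gap are still constants.

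Encode labels by a fixed number of bits, with every bit string denoting some label. Express each test by a nonempty 3-CNF of bounded size, using private auxiliary variables. A failed test forces a violated clause, so a constant gap remains. Delete unused variables, and order the variables and clauses by the points that own them.

Color each occurrence by three items: the index of its clause within its point, its position in the clause, and the move (or identity) leading to its variable's point. Two occurrences of one color belong to distinct points $\omega<\omega'$. Their variables belong to points $\phi\omega<\phi\omega'$ for the same increasing move $\phi$. The formula is therefore $d$-ordered for a constant $d$. ∎

## 7 Conclusion

This work limits how far solvers for robust storage at full capacity can be improved. Unless P = NP, no polynomial-time solver finds a robust arrangement whenever one exists, and the best tolerance cannot be approximated arbitrarily well. Four rows already cause this difficulty, at every fixed rational ratio between tolerance and width in $(3/4,1]$.

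Several cases remain open. Is the problem tractable with three rows? Is it tractable when $k\le3c/4$, where capacity no longer forces a constant fraction of the fourth band into the fourth row? Finally, what is the best approximation factor achievable in polynomial time?
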